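# Elementary convergence analysis of an online false data injection attack with a stable closed loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online attack OLAADE-KKT-1 of Choraria, Chattopadhyay, Mitra and Ström on Kalman-consensus filtering is revisited. Their main theorem asserts that the Lagrange multiplier approaches the set on which the detection constraint is tight, and that the law of the attack parameters tracks its fixed-multiplier counterpart in total variation. Three examples show that the printed statement needs further hypotheses. A short proof of the corrected statement is given, with no ODE method, two-timescale theory or Poisson equation. The process, the filter and the fixed-multiplier closed loop are assumed stable. The first assertion is proved when the mean drift points inward at both ends of the projection interval. The second is proved when a steady-state covariance is nonsingular, for the law generated by the realized multipliers. For the marginal law, if the multiplier converges and the steady-state parameters have densities, it holds exactly when the limiting law is nonrandom. The proof for the multiplier also covers the low-complexity version of the algorithm.

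## I. Introduction

A false data injection (FDI) attacker corrupts the sensor data of a cyber-physical system while trying to avoid detection. Linear attacks against a remote estimator with a $\chi^2$ detector were designed in [3]. The papers [2], [1] carried them over to networks running the Kalman-consensus filter of [4]. The algorithm OLAADE-KKT-1 of [1] minimizes a Lagrangian in each slot and learns the multiplier by projected stochastic approximation. Its convergence theorem, [1, Theorem 2], is the subject of this paper. All numbering and comments refer to the arXiv version of [1].

The only proof known to us is [1, Appendix D], which invokes the basic, projected and two-timescale theories of [5, Chapters 2, 5, 6]. It treats the fluctuation of the attack parameters as martingale difference noise, although these parameters are correlated across slots. General tools for such noise include [6] for conditionally linear dynamics and the Poisson equation method [7], which is commonly used with monotone step sizes, as in [8]. A complete ODE treatment of the projection is in [9]. We use none of these results. Our contributions are as follows.

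1. We observe that the multiplier can *decrease* only slowly, because the observed cost is nonnegative. This bounds its variation on every sample path, and so turns fixed-multiplier stability into stability of the adaptive system, without stopping times.
2. We derive both assertions from one linear recursion for the state and its square. The step sizes are as general as in [1]. The hypotheses are closed-loop stability, an endpoint condition for the first assertion, and a nonsingular covariance for the second.
3. We show that none of these three hypotheses can simply be deleted. **Thus the theorem as printed is false, and what we prove is its corrected form.**
4. Under the same stability assumptions, we obtain the multiplier result for the low-complexity algorithm OLAADE-KKT-1-LC, whose analysis was left open in [1].

Several devices below are classical. Parameter-dependent Lyapunov norms go back to [10], and stability criteria based on variation appear in [11]. Our telescoping identity is an unsummed form of the Poisson equation argument [7], combined with McLeish's splitting into one martingale per lag [12]. The crossing argument follows [13] and [14, Lemma 2.6]. The change of variables in Appendix C is of the kind studied in [15].

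Section II fixes the model, and Section III derives the closed loop. Section IV states the theorem, Section V gives the examples, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model

A prime denotes transpose. Dropping the node index means stacking vectors or forming a block diagonal matrix; the one exception is $M$, defined in (2). A matrix is *Schur* if its spectral radius is below 1. A function of $\lambda$ is *regular* if its entries are rational with no pole in $[0,A_0]$. The deterministic constants $\kappa<\infty$ and $\rho\in(0,1)$ may change from line to line.

### A. Sensing and estimation model

The process and the observations at nodes $k=1,\dots,N$ are
$$x(t+1)=Ax(t)+w(t),\qquad y_k(t)=H_kx(t)+v_k(t).$$
The initial state and the noises are independent and Gaussian. The noises are centered, with covariances $Q$ and $R_k\succ0$. As in [1], $(A,Q^{1/2})$ is stabilizable and each $(A,H_k)$ is observable.

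Let $X(t)$ stack the node estimates $\hat x^{(k)}(t)$, with $X(0)$ deterministic. Let $G_k$ and $C_k$ be the Kalman and consensus gains, and let $L$ be the graph Laplacian. Put
$$F=\big(I-\operatorname{diag}(C_k)(L\otimes I)\big)(I\otimes A),\qquad B=\operatorname{diag}(H_kA).$$
The filter is $X(t)=FX(t-1)+Gz(t)$, with innovation $z(t)=y(t)-BX(t-1)$. The detector at node $k$ normalizes its innovation by the attack-free steady-state covariance $\Sigma_k\succ0$.

### B. FDI attack

The attacker has a target $x^*$, and $X^*=\mathbf 1\otimes x^*$. It replaces $z_k(t)$ by
$$\tilde z_k(t)=T_kz_k(t)+M_k\big(\hat x^{(k)}(t-1)-x^*\big)+d_k$$
plus independent $\mathcal N(0,S_k)$ noise. As in [1, Theorem 2], the matrices $T_k$ are fixed.

Let $\mathcal F_t$ be the attacker's information after slot $t$. The attacker computes $\hat x(t)=\mathbb E(x(t)\mid\mathcal F_t)$ by a Kalman filter:
$$\hat x(t)=A\hat x(t-1)+\hat G_t\nu(t),\qquad \nu(t)=y(t)-B(\mathbf 1\otimes\hat x(t-1)).$$
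We use two standard facts [16]. The innovation $\nu(t)$ is centered Gaussian and independent of $\mathcal F_{t-1}$. The deterministic matrices $\hat G_t$ and $\operatorname{Cov}\nu(t)$ converge.

### C. The OLAADE-KKT-1 algorithm

The parameters $\{M_k(t-1),d_k(t-1),S_k(t-1)\}$ used in slot $t$ minimize
$$\mathbb E\big(\|X(t)-X^*\|^2+\lambda\,\tilde z(t)'\Sigma^{-1}\tilde z(t)\,\big|\,\mathcal F_{t-1}\big)+\xi\sum_k\|M_k\|_F^2$$
at $\lambda=\lambda(t-1)$, where $\xi>0$. At $\lambda=0$, ties are broken by letting $\lambda\downarrow0$. We work with this minimizer directly, since the printed stationarity equation [1, (12)] omits a term and two factors of 2.

The attacker then holds these parameters constant in a fresh, independent simulation of slots $0,\dots,t$, always with the same initialization. Let $Y(t)\ge0$ be the simulated value of $\tilde z(t)'\Sigma^{-1}\tilde z(t)$. Starting from a deterministic $\lambda(0)\in[0,A_0]$,
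$$\lambda(t)=\big[\lambda(t-1)+b(t)(Y(t)-\gamma)\big]_0^{A_0}.\tag{1}$$
The brackets denote projection onto $[0,A_0]$, and $\gamma=\alpha\eta/J>0$ is the detection budget of [1]. The deterministic step sizes satisfy only
$$b(t)\ge0,\qquad \sum_tb(t)=\infty,\qquad \sum_tb(t)^2<\infty.$$

## III. Error Dynamics under Attack

Let $K(\lambda)=(G'G+\lambda\Sigma^{-1})^{-1}G'$. A singular value decomposition of $G\Sigma^{1/2}$ writes $K(\lambda)$ as a matrix combination of the functions $\sigma/(\sigma^2+\lambda)$ with $\sigma>0$. Hence $K$ is regular.

**Lemma 1.** *The algorithm chooses $M_k(t)=0$, $S_k(t)=0$ and*
$$d(t)=-K(\lambda(t))\big(FX(t)-X^*\big)-TB\big(\mathbf 1\otimes\hat x(t)-X(t)\big).$$

*Proof.* Put $p=FX(t)-X^*$ and $u=\mathbb E(\tilde z(t+1)\mid\mathcal F_t)$. Up to a constant, the objective for slot $t+1$ is
$$\|p+Gu\|^2+\lambda u'\Sigma^{-1}u+\operatorname{Tr}\big((G'G+\lambda\Sigma^{-1})S\big)+\xi\sum_k\|M_k\|_F^2.$$
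Whatever the $M_k$ are, $d$ can give $u$ any value. So $M_k=0$, $S=0$ and $u=-K(\lambda)p$. Finally, $u=TB(\mathbf 1\otimes\hat x(t)-X(t))+d$. ∎

We therefore identify the attack parameters with $d(t)$. The estimates obey
$$X(t)=MX(t-1)+GTy(t)+Gd(t-1),\qquad M=F-GTB.\tag{2}$$
Substituting Lemma 1, the state $s(t)=(X(t),\hat x(t))$ satisfies
$$\begin{aligned}s(t)&=\Phi(\lambda(t-1))\,s(t-1)+c(\lambda(t-1))+n(t),\\ d(t)&=D(\lambda(t))\,s(t)+K(\lambda(t))X^*,\end{aligned}\tag{3}$$
where
$$\Phi(\lambda)=\operatorname{diag}\big((I-GK(\lambda))F,\ A\big),\qquad n(t)=\big(GT\nu(t),\ \hat G_t\nu(t)\big).$$
The functions $\Phi,c,D$ are regular, and $\Gamma_t=\operatorname{Cov}n(t)$ converges to some $\Gamma$.

Since $Y(t)\ge0$, every sample path $\ell=\lambda(\cdot)$ of (1) satisfies
$$\ell(t)\in[0,A_0],\qquad \ell(t)\ge\ell(t-1)-\gamma b(t).\tag{4}$$
So does every constant sequence in $[0,A_0]$.

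**Lemma 2.** *Let $\Psi(\lambda)$ be regular and Schur on $[0,A_0]$. There are $\kappa$ and $\rho<1$ such that, for every sequence satisfying (4) and all $t>\tau$,*
$$\|\Psi(\ell(t-1))\cdots\Psi(\ell(\tau))\|\le\kappa\rho^{t-\tau}.$$

*Proof.* See Appendix A. ∎

## IV. Convergence Analysis of OLAADE-KKT-1

### A. Steady state

Let $g_{t,\lambda}$ be the law of $d(t)$ when the multiplier is held at $\lambda$. It is Gaussian.

**Assumption 1.** $M$ and $A$ are Schur.

The condition on $M$ is [1, Assumption 1]. Stability of the process is taken for granted in [1, Appendix C].

**Assumption 2.** $(I-GK(\lambda))F$ is Schur for every $\lambda\in[0,A_0]$.

This holds, for example, if $\|F\|<1$, because $0\preceq GK(\lambda)\preceq I$. It says exactly that the steady-state laws appearing in the statement of [1, Theorem 2] are well defined.

**Lemma 3.** *Under Assumption 1, Assumption 2 holds if and only if, for each $\lambda\in[0,A_0]$, $g_{t,\lambda}$ has a weak limit $g^*_\lambda$ that does not depend on $X(0)$.*

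*Proof.* If $\Phi(\lambda)$ is Schur, the mean and covariance in (3) converge to limits independent of $X(0)$.

Conversely, run (3) with the same noise from two values of $X(0)$. The differences $\delta X(t)$ and $\delta d(t)$ are deterministic. Weak convergence of Gaussian laws implies convergence of their means, so $\delta d(t)\to0$. Then $\delta X(t)\to0$ by (2). But $\delta X(t)=((I-GK(\lambda))F)^t\delta X(0)$, and $\delta X(0)$ is arbitrary. ∎

Applying (2) to the simulation gives
$$Y(t)=\|e(t)+W_td(t-1)\|^2,\qquad W_t=\Sigma^{-1/2}\Big(I-TB\sum_{j=0}^{t-2}M^jG\Big).$$
Here $e(t)$ is the normalized simulated innovation for $d=0$. The $e(t)$ are Gaussian, and independent of each other and of the real process and observations. By Assumption 1, their means and covariances converge geometrically, as does $W_t$. Hence there are quadratic polynomials $\varphi_t,\varphi$ with
$$\mathbb E(Y(t)\mid\mathcal F_{t-1})=\varphi_t(d(t-1)),\qquad |\varphi_t(d)-\varphi(d)|\le\kappa\rho^t(1+\|d\|^2).\tag{5}$$
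The set $\Lambda$ of [1] is thus
$$\Lambda=\{\lambda\in[0,A_0):h(\lambda)=0\},\qquad h(\lambda)=\int\varphi\,dg^*_\lambda-\gamma.$$

### B. The convergence theorem

The assertions of [1, Theorem 2] are that, almost surely, $\lambda(t)\to\Lambda$ and $\|g_t-g_{t,\lambda(t)}\|_{TV}\to0$. There $g_t$ is the law of the parameters under the updated multiplier. This has two readings, and we treat both.

- We write $g_t$ for the law of $d(t)$ in (3) under a prescribed multiplier sequence, evaluated at the realized sequence $\lambda(\cdot)$. This random Gaussian law matches the role of $g_t$ as a fast iterate in [1, Appendix D].
- We write $\bar g_t$ for the marginal law of $d(t)$, which is nonrandom.

If $h\equiv0$, then $\Lambda=[0,A_0)$ and the first assertion is trivial.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold almost surely.*

*(a) If $h\not\equiv0$, then $\lambda(t)$ has a limit $\lambda_\infty$. Either $h(\lambda_\infty)=0$, or $\lambda_\infty=0$ with $h(0)<0$, or $\lambda_\infty=A_0$ with $h(A_0)>0$. In particular, $\lambda(t)$ converges to a point of $\Lambda$ whenever*
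$$h(0)\ge0>h(A_0).\tag{6}$$

*(b) The means and covariances of $g_t$ and $g_{t,\lambda(t)}$ differ by $o(1)$. If the steady-state covariance of $s$ is nonsingular on $[0,A_0]$, or if that of $d$ is, then*
$$\|g_t-g_{t,\lambda(t)}\|_{TV}\to0.$$

*Proof.* See Appendix B. ∎

Condition (6) says that the detection constraint is not slack at $\lambda=0$ and is slack at $\lambda=A_0$.

The marginal reading is settled by the next result, on which Theorem 1 does not depend.

**Proposition 1.** *Let Assumptions 1 and 2 hold, let $h\not\equiv0$, and let $g^*_\lambda$ have nonsingular covariance on $[0,A_0]$. Then $\bar g_t$ converges in total variation to the mixture $\mathbb E g^*_{\lambda_\infty}$. Consequently, $\|\bar g_t-g_{t,\lambda(t)}\|_{TV}\to0$ almost surely if and only if $g^*_{\lambda_\infty}$ is nonrandom. This is the case when (6) holds and $\Lambda$ is a single point.*

*Proof.* See Appendix C. ∎

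### C. The low-complexity algorithm

OLAADE-KKT-1-LC omits the simulation and uses the real value $Y(t)=\tilde z(t)'\Sigma^{-1}\tilde z(t)$ in (1).

**Corollary 1.** *Under Assumptions 1 and 2, Theorem 1(a) holds for OLAADE-KKT-1-LC, with $h$ and $\Lambda$ redefined so that $h(\lambda)+\gamma$ is the steady-state mean of $\tilde z'\Sigma^{-1}\tilde z$ at fixed $\lambda$.*

*Proof.* Again $Y(t)\ge0$, and $Y(t)$ has bounded moments when $s(t)$ does. In place of (5),
$$\mathbb E(Y(t+1)\mid\mathcal F_t)=\|\Sigma^{-1/2}K(\lambda(t))(FX(t)-X^*)\|^2+\operatorname{Tr}\big(\Sigma^{-1}T\operatorname{Cov}(\nu(t+1))T'\big).$$
Up to $o(1)$, this is a quadratic polynomial in $s(t)$ with coefficients regular in $\lambda(t)$. Appendix B uses nothing else about $Y$. ∎

## V. Examples

All three examples have two adjacent nodes, a scalar process, $A=1/2$ and $H_k=G_k=1$. All satisfy Assumption 1.

### A. Assumption 2 is not automatic

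Take $T_k=1$, $C_k=-3/4$ and $Q=R_k=1$. Then $F$ has eigenvalues $1/2$ and $5/4$, while $M=F-I/2$ has eigenvalues $0$ and $3/4$.

By symmetry $\Sigma=\sigma I$, so $(I-GK(\lambda))F=\lambda F/(\lambda+\sigma)$. For $\lambda>4\sigma$ the variance of $\hat x^{(1)}-\hat x^{(2)}$ diverges. So does that of
$$d_1-d_2=\Big(\frac12-\frac{5\sigma}{4(\lambda+\sigma)}\Big)\big(\hat x^{(1)}-\hat x^{(2)}\big).$$
Thus $g^*_\lambda$ does not exist, contrary to [1, Lemma 5].

### B. The set $\Lambda$ can be empty

Take $T_k=C_k=0$, $Q=R_k=4/9$, $x^*=1$ and $X(0)=0$. Then $\Sigma=I$, Assumption 2 holds, and $X(t),d(t),\lambda(t)$ are deterministic. With $\beta(t)=1-\hat x^{(k)}(t)/2$,
$$d_k(t)=\frac{\beta(t)}{1+\lambda(t)},\qquad \beta(t+1)=\frac12+\frac{\lambda(t)\beta(t)}{2(1+\lambda(t))},\qquad\beta(0)=1.$$
Hence $h(\lambda)=2(2+\lambda)^{-2}-\gamma$. For $\gamma=1$, condition (6) fails and $\Lambda=\emptyset$.

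### C. Total variation convergence can fail

In the previous example take $\gamma=2/9$, $A_0=2$ and all $b(t)>0$. Then (6) holds, and $\lambda(t)\to1$ by Theorem 1(a). Let $\beta_\lambda(t)$ be the solution for fixed $\lambda$. It is strictly increasing in $\lambda$ for $t\ge1$.

The laws $g_t=\bar g_t$ and $g_{t,\lambda(t)}$ are point masses. If their total variation distance tended to zero, then $\beta(t)=\beta_{\lambda(t)}(t)$ for all large $t$. This gives
$$\beta_{\lambda(t+1)}(t+1)=\beta(t+1)=\beta_{\lambda(t)}(t+1).$$
So $\lambda(t)$ is eventually constant, and equal to 1. Now (1) forces $\beta_1(t)=2/3$ for large $t$, whereas $\beta_1(t)=2/3+4^{-t}/3$. The second assertion therefore fails under both readings.

## VI. Conclusions

For a stable process, filter and closed loop, the convergence of OLAADE-KKT-1 rests on a variation bound, a telescoping sum and a crossing argument. The endpoint and nonsingularity conditions then give the two assertions of [1, Theorem 2], with a nonrandom limiting law also required in the marginal reading. These conditions cannot be omitted, but we do not claim that they are the weakest possible. The alarm-based and SPSA algorithms of [1] are not treated here.

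## Appendix A: Proof of Lemma 2

The variation of a sequence equals its net change plus twice its total decrease. So (4) and the Cauchy–Schwarz inequality give
$$\sum_{i=\tau+1}^t|\ell(i)-\ell(i-1)|\le A_0+2\gamma\sum_{i=\tau+1}^tb(i)\le\kappa\sqrt{t-\tau}.$$

Let $P(\lambda)$ be the unique solution of the linear equation $P=I+\Psi(\lambda)'P\Psi(\lambda)$. It is regular, hence Lipschitz, and $I\preceq P(\lambda)\preceq\kappa I$. The norms $\|x\|_\lambda^2=x'P(\lambda)x$ therefore satisfy
$$\|\Psi(\lambda)x\|_\lambda^2=\|x\|_\lambda^2-\|x\|^2\le\rho\|x\|_\lambda^2,\qquad \|x\|_\mu^2\le e^{\kappa|\mu-\lambda|}\|x\|_\lambda^2.$$
Applying these alternately bounds the squared norm of the product by $\kappa\rho^{t-\tau}e^{\kappa\sqrt{t-\tau}}$. Enlarging $\kappa$ and $\rho<1$ absorbs the last factor. ∎

## Appendix B: Proof of Theorem 1

All limits of random quantities are almost sure. We use one simple fact repeatedly:

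$(*)$ If $U(t)$ is bounded in $L^2$, then $b(t)U(t)\to0$ and $\rho^tU(t)\to0$.

Indeed, in both cases the sum of squares has finite expectation.

**Step 1: Moments.** Lemma 2 and (3) give
$$\|s(t)\|\le\kappa+\kappa\sum_{\tau=1}^t\rho^{t-\tau}\|n(\tau)\|.$$
So $s(t)$, $d(t)$ and $Y(t)$ are bounded in every $L^p$, $p<\infty$. By $(*)$,
$$|\lambda(t)-\lambda(t-1)|\le b(t)|Y(t)-\gamma|\to0.\tag{7}$$

**Step 2: A linear recursion, and part (b).** Put $V(t)=(s(t),\,s(t)\otimes s(t))$. Squaring (3) gives
$$\mathbb E(V(t)\mid\mathcal F_{t-1})=\Psi(\lambda(t-1))V(t-1)+f(\lambda(t-1))+\epsilon_t,$$
where $\Psi,f$ are regular and $\epsilon_t=(0,\operatorname{vec}(\Gamma_t-\Gamma))\to0$. The matrix $\Psi$ is block triangular with diagonal blocks $\Phi$ and $\Phi\otimes\Phi$, so it is Schur. Thus $V^*=(I-\Psi)^{-1}f$ is regular.

The error $\Delta(t)=V(t)-V^*(\lambda(t))$ satisfies
$$\Delta(t)=\Psi(\lambda(t-1))\Delta(t-1)+m(t)+r(t).\tag{8}$$
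Here $m(t)=V(t)-\mathbb E(V(t)\mid\mathcal F_{t-1})$ is a martingale difference bounded in $L^2$. By (7),
$$r(t)=V^*(\lambda(t-1))-V^*(\lambda(t))+\epsilon_t\to0.$$

Now prescribe a deterministic multiplier sequence $\ell$ that satisfies (4) and has increments tending to zero. Taking expectations in (8) removes $m(t)$, and Lemma 2 gives
$$\mathbb EV(t)-V^*(\ell(t))\to0.$$
For constant sequences $r(t)=\epsilon_t$, so this convergence is uniform in the constant. In particular, $V^*(\lambda)$ lists the steady-state first and second moments of $s$. By (7), almost every realized path is also an admissible $\ell$.

Hence the two Gaussian laws of $s(t)$ underlying $g_t$ and $g_{t,\lambda(t)}$ both have moments $V^*(\lambda(t))+o(1)$. In both cases $d(t)$ is the same affine function of $s(t)$, with bounded coefficients. This proves the first claim of (b).

For covariances $P_1,P_2\succeq\delta I$ with $\delta>0$, Pinsker's inequality and the formula for Gaussian relative entropy give
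$$\|\mathcal N(\mu_1,P_1)-\mathcal N(\mu_2,P_2)\|_{TV}\le\kappa_\delta\big(\|\mu_1-\mu_2\|+\|P_1-P_2\|\big).\tag{9}$$
A steady-state covariance that is nonsingular on $[0,A_0]$ is uniformly so, by continuity. Apply (9) to $s$ or to $d$, as the hypothesis allows. Since a common map cannot increase total variation distance, (b) follows.

**Step 3: Averaging.** We show that
$$Y(t+1)-\gamma=h(\lambda(t))+\zeta(t+1)+o(1),\quad\text{where }\sum_tb(t)\zeta(t)\text{ converges}.\tag{10}$$

By (5) and $(*)$, $Y(t+1)-\varphi(d(t))$ is an $L^2$-bounded martingale difference plus $o(1)$. The $b$-weighted series of these martingale differences converges, so they can be put into $\zeta$.

Next, $\varphi(d(t))$ is affine in $V(t)$, with coefficients regular in $\lambda(t)$. Substituting $V^*$ for $V$ gives its steady-state mean. Therefore $h$ is regular, and
$$\varphi(d(t))-\gamma=h(\lambda(t))+a(\lambda(t))\Delta(t)$$
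for a regular row vector $a$. It remains to treat the last term.

Put $a_j(\lambda)=a(\lambda)\Psi(\lambda)^j$. By Lemma 2 and the product rule, $a_j$ and its derivative are bounded by $\kappa\rho^j$, after enlarging $\rho$. By (8),
$$a_j(\lambda(\tau))\Delta(\tau)-a_{j+1}(\lambda(\tau-1))\Delta(\tau-1)=a_j(\lambda(\tau-1))m(\tau)+O(\rho^j\varepsilon(\tau)),$$
where
$$\varepsilon(\tau)=\|r(\tau)\|+b(\tau)|Y(\tau)-\gamma|\,\|\Delta(\tau)\|\to0$$
by $(*)$. Take $j=t-\tau$ and sum over $\tau=1,\dots,t$. The left side telescopes, and the boundary term $a_t(\lambda(0))\Delta(0)$ tends to zero. Thus
$$a(\lambda(t))\Delta(t)=\sum_{\tau=1}^ta_{t-\tau}(\lambda(\tau-1))m(\tau)+o(1).$$

Multiply the sum on the right by $b(t+1)$ and add over $t\le n$. The result is $\sum_{j\ge0}Z_j(n-j)$, where
$$Z_j(n)=\sum_{\tau=1}^nb(\tau+j+1)\,a_j(\lambda(\tau-1))\,m(\tau)$$
and empty sums are zero. Each $Z_j$ is a martingale with $\mathbb EZ_j(n)^2\le\kappa\rho^{2j}$. So it converges, and Doob's inequality gives $\mathbb E\sup_n|Z_j(n)|\le\kappa\rho^j$. Hence $\sum_j\sup_n|Z_j(n)|<\infty$. By dominated convergence, $\sum_jZ_j(n-j)$ converges as $n\to\infty$. This proves (10).

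**Step 4: Crossings, and part (a).** Fix a path on which (7) and (10) hold. Since $h$ is rational and not identically zero, it has finitely many zeros.

Suppose $\liminf\lambda(t)<\limsup\lambda(t)$. Choose a closed interval $\mathcal I$ of positive length, strictly between these values, that contains no zero of $h$. Say $h>0$ on $\mathcal I$; the other case is symmetric. By (7), there are arbitrarily late times $t_1<t_2$ such that $\lambda(t)\in\mathcal I$ on $[t_1,t_2]$ and
$$\lambda(t_2)-\lambda(t_1)\le-|\mathcal I|/2.$$
On such a late stretch the projection is inactive and $h(\lambda(t))+o(1)\ge0$. So (10) gives
$$\lambda(t_2)-\lambda(t_1)\ge\sum_{t=t_1+1}^{t_2}b(t)\zeta(t).$$
The right side tends to zero, a contradiction. Thus $\lambda(t)$ has a limit $\lambda_\infty$.

If $h(\lambda_\infty)>0$ and $\lambda_\infty<A_0$, the projection at $A_0$ is eventually inactive. Then (10) and $\sum b(t)=\infty$ force $\lambda(t)\to\infty$, which is impossible. In the same way, $h(\lambda_\infty)<0$ forces $\lambda_\infty=0$. This proves (a). ∎

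## Appendix C: Proof of Proposition 1

Fix a lag $i$. Let $d^\circ(t)$ be the value that $d(t)$ would take if the multiplier were frozen at $\ell=\lambda(t-i)$ from time $t-i$ on. Let $\omega$ be the standard Gaussian vector obtained by whitening $\nu(t-i+1),\dots,\nu(t)$. By (3),
$$d^\circ(t)=\mu+\Theta\omega,\qquad \Theta\Theta'=\sum_{j<i}D(\ell)\Phi(\ell)^j\,\Gamma_{t-j}\,\big(D(\ell)\Phi(\ell)^j\big)',$$
where $\mu$ and $\Theta$ are $\mathcal F_{t-i}$-measurable.

The vector $\mu$ is within $\kappa\rho^i(1+\|s(t-i)\|)$ of the mean of $g^*_\ell$. The matrix $\Theta\Theta'$ is within $\kappa\rho^i+o(1)$ of its covariance, uniformly in $\ell$. So for large $i$, and then large $t$, $\Theta$ has a uniformly bounded right inverse $\Theta^+$. By (9), Step 1 and Theorem 1(a),
$$\limsup_{t\to\infty}\big\|\operatorname{law}(d^\circ(t))-\mathbb Eg^*_{\lambda_\infty}\big\|_{TV}\le\kappa\rho^i.\tag{11}$$

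To compare $d(t)$ with $d^\circ(t)$, condition on $\mathcal F_{t-i}$ and on $e(t-i+1),\dots,e(t)$. Then
$$d(t)=\mu+\Theta\psi(\omega),\qquad \psi(\omega)=\omega+\Theta^+\big(d(t)-d^\circ(t)\big).$$
Let $\mathcal E$ be the event that $s(t-i)$, these $e(\tau)$ and $\omega$ all have norm at most $R$. For fixed $i$, its complement has probability tending to zero as $R\to\infty$, uniformly in $t$.

On $\mathcal E$, induction over the $i$ slots shows that $s(\tau)$, $\lambda(\tau)$ and $Y(\tau)$ are bounded Lipschitz functions of $\omega$, with constants depending only on $i$ and $R$. By (1), $\lambda(\tau)-\ell$ then has supremum and Lipschitz constant $O(\max_{t-i<j\le t}b(j))=o(1)$. By (3), the same holds for $d(t)-d^\circ(t)$, and hence for $\psi(\omega)-\omega$.

So for large $t$, $\psi$ is injective on the ball $\|\omega\|\le R$. Almost everywhere on this ball, the standard Gaussian density $\pi$ satisfies
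$$\pi(\omega)\le(1+o(1))\,\pi(\psi(\omega))\,|\det\nabla\psi(\omega)|,$$
with a deterministic $o(1)$. An injective Lipschitz map on a measurable set $\mathcal U$ obeys the change of variables formula $\int_{\mathcal U}\pi(\psi)|\det\nabla\psi|=\int_{\psi(\mathcal U)}\pi$ [17, Section 3.3]. Apply it and remove the conditioning. Uniformly in Borel sets $\mathcal B$,
$$\mathbb P(d(t)\in\mathcal B)\le\mathbb P(d^\circ(t)\in\mathcal B)+o(1)+\mathbb P(\mathcal E^c).$$

Letting $t\to\infty$ and then $R\to\infty$ shows that $\|\bar g_t-\operatorname{law}(d^\circ(t))\|_{TV}\to0$. Letting $i\to\infty$ in (11) now gives $\bar g_t\to\mathbb Eg^*_{\lambda_\infty}$. By Step 2 and (9), $g_{t,\lambda(t)}\to g^*_{\lambda_\infty}$ in total variation almost surely. Therefore
$$\|\bar g_t-g_{t,\lambda(t)}\|_{TV}\to\big\|\mathbb Eg^*_{\lambda_\infty}-g^*_{\lambda_\infty}\big\|_{TV}.$$
This limit vanishes almost surely exactly when $g^*_{\lambda_\infty}$ is nonrandom. ∎

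## References

[1] M. Choraria, A. Chattopadhyay, U. Mitra and E. Ström, "Design of false data injection attack on distributed process estimation," arXiv:2101.05567, 2021. Journal version: *IEEE Trans. Inf. Forensics Security*, vol. 17, pp. 670–683, 2022.

[2] M. Choraria, A. Chattopadhyay, U. Mitra and E. Ström, "Optimal deception attack on networked vehicular cyber physical systems," arXiv:2002.01545, 2020.

[3] Z. Guo, D. Shi, K. H. Johansson and L. Shi, "Optimal linear cyber-attack on remote state estimation," *IEEE Trans. Control Netw. Syst.*, vol. 4, 2017.

[4] R. Olfati-Saber, "Kalman-consensus filter: Optimality, stability, and performance," *Proc. IEEE Conf. Decision and Control*, 2009.

[5] V. S. Borkar, *Stochastic Approximation: A Dynamical Systems Viewpoint*. Cambridge University Press, 2008.

[6] L. Ljung, "Analysis of recursive stochastic algorithms," *IEEE Trans. Autom. Control*, vol. 22, pp. 551–575, 1977.

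[7] A. Benveniste, M. Métivier and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[8] P. Karmakar and S. Bhatnagar, "Dynamics of stochastic approximation with iterate-dependent Markov noise under verifiable conditions in compact state space with the stability of iterates not ensured," arXiv:1601.02217, 2016.

[9] M. Borowski and B. Miasojedow, "Convergence of projected stochastic approximation algorithm," arXiv:2501.08256, 2025.

[10] C. A. Desoer, "Slowly varying discrete system $x_{i+1}=A_ix_i$," *Electronics Letters*, vol. 6, 1970.

[11] X. Gao, D. Liberzon, J. Liu and T. Başar, "Unified stability criteria for slowly time-varying and switched linear systems," *Automatica*, vol. 96, pp. 110–120, 2018.

[12] D. L. McLeish, "A maximal inequality and dependent strong laws," *Ann. Probab.*, vol. 3, 1975.

[13] B. M. Hill, D. Lane and W. Sudderth, "A strong law for some generalized urn processes," *Ann. Probab.*, vol. 8, 1980.

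[14] R. Pemantle, "A survey of random processes with reinforcement," *Probab. Surveys*, vol. 4, pp. 1–79, 2007.

[15] D. E. Aleksandrova, V. I. Bogachev and A. Yu. Pilipenko, "On the convergence of induced measures in variation," *Sb. Math.*, vol. 190, pp. 1229–1245, 1999.

[16] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*. Prentice-Hall, 1979.

[17] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.
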